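# Principal Oriented Points and a Blessing of Dimensionality for Almost Every Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal oriented point (Delicado 1998) is the mean of the hyperplane section of least total variance among the sections that contain it. Curves of such points are nonlinear versions of the first principal component. We study how accurately they can be estimated.

Consider any compactly supported density in $\mathbb R^p$ with $\beta>7/2$ square integrable derivatives. For almost every metric, that is, after almost every linear change of coordinates, its principal oriented points form smooth curves (possibly none), apart from a set of zero length. Away from the edge of the distribution, and from points whose minimizing hyperplane is tied or degenerate, a kernel estimator recovers these curves uniformly at the rate
$$(\log n/n)^{\frac12-\frac{3}{4\beta+2p-2}}.$$
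The exponent *increases* to $1/2$ with the dimension, although the constants depend on $p$. This rate is minimax when the metric is drawn from an absolutely continuous law. For $\beta>2+3d/2$, the structure theorem and the upper bound extend to principal manifolds of dimension $d$.

**Key Words:** Curse of dimensionality; minimax rates; principal curves; Radon transform; total variance; transversality.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ in $\mathbb R^p$. The first principal component line can be estimated with error $n^{-1/2}$ in any fixed dimension. When the line is replaced by a curve and no parametric model is assumed, one expects a slower rate, and one expects it to deteriorate as $p$ grows. We show that the second expectation can be reversed.

Our curves are those of Delicado (1998, 2001). Among the hyperplanes through a point $x$, select the one on which the conditional total variance is smallest. If the conditional mean on that hyperplane is $x$, then $x$ is a *principal oriented point* (POP). Like a principal component, this notion depends on the metric in which variance is measured.

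Suppose that $f$ has compact support and Sobolev smoothness $\beta>7/2$. We prove that for almost every metric the POPs form smooth curves, up to a set of zero length. Their interior, untied and nondegenerate part is estimated at the rate displayed in the abstract. We assume no latent curve, small noise or sparsity. We also prove a matching lower bound for a random metric, including the logarithm.

We first recall the related work. Hastie and Stuetzle (1989) define principal curves by self-consistency. Kégl, Krzyżak, Linder and Zeger (2000) constrain the length and obtain the rate $n^{-1/3}$ in every dimension, but their bound is for the excess squared distance from the data, and does not locate the curve. Delattre and Fischer (2019) recover a generating curve under small noise. Hallin, Nordhausen and Radojičić (2026) construct nonlinear components by measure transportation.

Among curves defined by a pointwise condition, density ridges have the most developed theory (Ozertem and Erdogmus 2011; Qiao 2026). For them Genovese, Perone-Pacifico, Verdinelli and Wasserman (2014) obtain the Hausdorff rate $(\log n/n)^{2/(p+8)}$. Ridges and POPs are different targets, but the comparison of exponents is instructive:

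| $p$ | 2 | 5 | 10 | 50 |
|---|---|---|---|---|
| Density ridges | .20 | .15 | .11 | .03 |
| POPs, $\beta=4$, almost every metric | .33 | .38 | .41 | .47 |

For POPs, Delicado (1998) gives a kernel estimator, and Delicado and Huerta (2003) improve its implementation. We know of no earlier rate of convergence.

Several of our ingredients are classical. Projection pursuit uses one-dimensional smoothing to obtain exponents that do not depend on $p$ (Huber 1985; Hall 1989; see also Donoho and Johnstone 1989). Integration over hyperplanes gains $(p-1)/2$ derivatives in mean square over directions (Natterer 1986), so almost every projection of a measure is smoother than the measure itself (Peres and Schlag 2000). Randomly perturbing a problem to avoid its worst instances is the idea of smoothed analysis (Spielman and Teng 2004).

The gain of derivatives does not apply directly here. The relevant hyperplanes form a null set, and the density itself selects them. Our main observation is an identity, valid for every density in the class, which shows that varying the metric moves these hyperplanes in all directions. They can therefore be unusually rough only for a null set of metrics.

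Section 2 treats the population problem, for manifolds of any dimension $d$. Section 3 gives the estimator and its rate, and Section 4 gives lower bounds for curves. Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2 Principal oriented points of a distribution

### 2.1 Main definitions

Fix integers $1\le d<p$ and a real number $\beta>2+3d/2$. Curves correspond to $d=1$. Write $\|\cdot\|_\gamma$ for the $L^2$ Sobolev norm of order $\gamma$. Let $\mathcal F=\mathcal F(\beta,L)$ be the set of probability densities supported in the closed unit ball with $\|f\|_\beta\le L$.

Let $\mathcal P$ be the manifold of orthogonal projections of rank $d$, with the Frobenius norm, and write $\Pi=I-P$ for $P\in\mathcal P$. A *flat* is a set $\{x:Px=t\}$ with $t\in\operatorname{range}P$. We denote it by $H=(P,t)$. The flats form a manifold $\mathcal H$ of dimension $d(p-d)+d$, with invariant measure $dH=dt\,dP$. The flats through $x$ are $(Q,Qx)$, $Q\in\mathcal P$.

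The *moment field* of $f$ is
$$m(H)=m[f](H)=(m_0,m_1,m_2)(H)=\int_H(1,x,xx^\top)f(x)\,dx .$$
It is of class $C^{d+2}$ (Lemma 1 in the Appendix). Where $m_0>0$, the conditional mean and covariance on $H$ are
$$\mu(H)=t+\Pi\frac{m_1}{m_0},\qquad \Sigma(H)=\Pi\Big(\frac{m_2}{m_0}-\frac{m_1m_1^\top}{m_0^2}\Big)\Pi. \tag{1}$$
The trace of $f$ on $H$ is a nonnegative square integrable function, so $\Sigma(H)$ is positive definite on the range of $\Pi$.

A *metric* is a symmetric positive definite matrix $G$. "Almost every metric" refers to Lebesgue measure on symmetric matrices. The conditional total variance in the metric $G$ is
$$\phi(H)=\operatorname{tr}\big(G\,\Sigma(H)\big).$$

**Definition 1** *Let $\Omega$ be the open set of points $x$ such that $m_0>0$ on every flat through $x$. A flat $H=(P,t)$ with $x=\mu(H)\in\Omega$ is* principal *if $P$ minimizes*
$$\Phi_H(Q)=\phi(Q,Qx),\qquad Q\in\mathcal P.$$
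*It is* strictly principal *if $P$ is the only minimizer and the Hessian there is positive definite. The means of the principal flats form the set $\Gamma(m,G)$ of POPs. The means of the strictly principal flats form the set $\Gamma^\circ(m,G)$.*

For $d=1$ and $G=I$ this is Delicado's definition, with conditioning on whole hyperplanes. His variant that uses connected components of the support is the same when the support is convex.

If $G=A^\top A$, the Euclidean POPs of $AX$ are exactly the points of $A\,\Gamma(m,G)$. A statement about almost every metric is thus a statement about Delicado's POPs after almost every linear change of coordinates.

We also need a quantitative form of strictness.

**Definition 2** *For $\eta>0$, let $\Gamma^\eta(m,G)$ be the set of means $x=\mu(H)$, $H=(P,t)$, such that for all $Q\in\mathcal P$,*
$$m_0(Q,Qx)\ge\eta\quad\text{and}\quad\Phi_H(Q)\ge\Phi_H(P)+\eta\|Q-P\|^2 .$$

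These sets increase to $\Gamma^\circ$ as $\eta\downarrow0$.

Finally, let $F_G(H)$ be the differential of $\Phi_H$ at $Q=P$. It is defined whenever $m_0(H)>0$. It is linear in $G$, and it is a smooth function of $H$ and of the value and first derivatives of $m$ at $H$. Every principal flat belongs to the *stationary set*
$$Z(m,G)=\{H:m_0(H)>0,\ F_G(H)=0\}.$$
We call $G$ *regular* for $f$ if the derivative of $F_G$ in $H$ is onto at every point of $Z(m,G)$. Through (1), the sets defined above make sense for any $C^2$ field $m$, including an estimated one.

### 2.2 Structure for almost every metric

Tangent vectors to $\mathcal P$ at $P$ have the form $V+V^\top$ with $V=\Pi VP$. We extend $F_G$ linearly to all symmetric matrices $G$. The following identity drives the paper.

**Proposition 1** *Let $f\in\mathcal F$, $H=(P,t)$ and $m_0(H)>0$. Then $F_P(H)=0$, and for $W=\Pi WP$,*
$$F_{W+W^\top}(H)\,[V+V^\top]=-2\operatorname{tr}\big(W^\top\Sigma(H)V\big). \tag{2}$$
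*In particular, the linear map $G\mapsto F_G(H)$ is onto.*

The right side of (2) contains no derivative of $f$, so no choice of density can make it degenerate. As a consequence, averages over stationary flats are dominated by averages over all flats. We write $\mathrm{vol}_d$ for $d$-dimensional Hausdorff measure.

**Proposition 2** *Let $f\in\mathcal F$. Almost every metric is regular for $f$. If $\mathcal K\subset\{m_0>0\}$ is compact and $\mathcal B$ is a bounded Borel set of metrics, there is a constant $C$ such that, for every Borel function $U\ge0$,*
$$\int_{\mathcal B}\int_{Z(m,G)\cap\mathcal K}U\,d\mathrm{vol}_d\,dG\le C\int_{\mathcal K}U\,dH. \tag{3}$$
*The same $C$ serves for all densities in $\mathcal F$ whose fields are sufficiently close to $m$ in $C^2$.*

**Theorem 1** *Let $f\in\mathcal F$. For almost every $G$, the set $\Gamma^\circ(m,G)$ is an embedded $d$-dimensional submanifold of class $C^{d+1}$, possibly empty. It is relatively open in $\Gamma(m,G)$, and $\mathrm{vol}_d(\Gamma\setminus\Gamma^\circ)=0$.*

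The next result gives two general situations in which this manifold is not empty.

**Proposition 3** *Let $f\in\mathcal F$.*

*(i) If $\mu(H)\in\Omega$, every neighborhood of $\mu(H)$ meets $\Gamma^\circ(m,G)$ for all $G$ in some nonempty open set.*

*(ii) If $f$ is even and $0\in\Omega$, then $0\in\Gamma^\circ(m,G)$ for almost every $G$.*

When $d=1$ we write $(b,t)$ for the hyperplane $\{x:b^\top x=t\}$, where $|b|=1$ and $t\in\mathbb R$. In these coordinates,
$$F_G=\nabla_b\phi+(\partial_t\phi)\,\Pi\mu. \tag{4}$$

**Example 1.** Let $d=1$ and $f_0(x)\propto(1-|x|^2)_+^q$, with $q=\lceil\beta\rceil$. Then
$$\mu=tb,\qquad \Sigma=v(t)\Pi,\qquad F_G=-2v(t)\Pi Gb,\qquad v(t)=\frac{1-t^2}{2q+p+1}.$$
Suppose that the two largest eigenvalues of $G$ satisfy $\lambda_1>\lambda_2$, and let $e$ be a leading unit eigenvector. Since $v$ decreases in $|t|$,
$$\phi(b,t\,b^\top e)\ge\phi(e,t)+v(t)(\lambda_1-\lambda_2)\big(1-(b^\top e)^2\big).$$
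Hence the diameter $\{te:|t|<1\}$ lies in $\Gamma^\circ$. Along it, $\partial_bF_G=2v(t)(\lambda_1I-G)$ is invertible on $e^\perp$. □

**Remark 1.** The mass $\Pr(b^\top X\le t)$ has differential $m_0\,(dt-(\Pi\mu)^\top db)$. By (4), the stationary hyperplanes are therefore the critical points of total variance among hyperplanes that cut off a given mass.

**Remark 2.** We do not use Theorem 2 of Delicado (1998), on the local existence of curves. Its proof takes the minimizing direction to be constant along its own hyperplane. If $b$ minimizes at two points $x\ne x'$ of the hyperplane $(b,t)$, subtracting the first order conditions gives $(\partial_t\phi)(x-x')=0$. That step thus requires $\partial_t\phi=0$, which fails in Example 1 for $t\ne0$.

## 3 Principal oriented points of a data set

### 3.1 The estimator

Define
$$s=\beta+\frac{p-d}{2},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\frac12-\frac{d+2}{4s}}.$$
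Let $K$ be a smooth even function supported in $[-1,1]$. We require that $z\mapsto K(|z|)$ have integral one on $\mathbb R^d$ and vanishing moments of orders $1,\dots,k-1$, for some integer $k>s$. Put
$$\hat m(P,t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{|t-PX_i|}{h}\Big)\,(1,X_i,X_iX_i^\top).$$
Applied to $\hat m$, formula (1) gives the weighted mean and covariance of the observations projected on the flat. For $d=1$ these are Delicado's smoothed moments, with a kernel of higher order.

Let $h=h_n$ be the power of $2$ with $h_n\le(\log n/n)^{1/(2s)}<2h_n$. For a margin $\eta>0$, our estimator is
$$\hat\Gamma_n=\Gamma^{\eta/2}(\hat m,G).$$
We measure the error of a set $S$ by
$$D_\eta(S)=\max\Big\{\sup_{x\in\Gamma^\eta(m,G)}\operatorname{dist}(x,S),\ \sup_{x\in S}\operatorname{dist}\big(x,\Gamma(m,G)\big)\Big\}.$$
An empty supremum is zero, and the distance to the empty set is infinite. This is the Hausdorff distance with one concession: the estimator may omit POPs whose margin is below $\eta$. Every point that it reports must be near a true POP.

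### 3.2 Rate of convergence

**Theorem 2** *Let $\beta>2+3d/2$.*

*(i) For every $f\in\mathcal F$, almost every metric $G$ and every $\eta>0$,*
$$D_\eta(\hat\Gamma_n)=O(r_n)\quad\text{almost surely}.$$

*(ii) Let $G$ be drawn, independently of the sample, from any absolutely continuous law $\nu$ on metrics. For every $\eta>0$,*
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\ \Pr\big(D_\eta(\hat\Gamma_n)>Mr_n\big)=0.$$

In (ii), the law $\nu$ may be supported in an arbitrarily small fixed neighborhood of the identity. The supremum runs over the whole Sobolev class.

The proof shows that the bias along the stationary flats is that of a function of $d$ variables with $s$ derivatives. The variance is that of a $d$-dimensional smoother. Each additional coordinate thus supplies half a derivative without changing the order of the variance.

**Remark 3.** For $d=1$ one may prefer nonnegative weights, as in the original proposal. With a smooth, even, compactly supported probability kernel, the bias is $O(h^2)$ in $C^1$ and $o(1)$ in $C^2$, because $m\in C^3$. Take $h=(\log n/n)^{1/7}$. Lemmas 2 and 3 below then give $D_\eta=O((\log n/n)^{2/7})$ almost surely, for every $p$ and every regular metric.

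## 4 Optimality of the rate for curves

In this section $d=1$. An estimator is any random closed set $S_n$ computed from the sample and $G$.

**Theorem 3** *Let $\beta>7/2$ and $L\ge\|f_0\|_\beta+1$, with $f_0$ as in Example 1.*

*(i) Let $G$ be drawn independently from an absolutely continuous law $\nu$. There is $c>0$ such that, for all small $\eta>0$ and all large $n$,*
$$\inf_{S_n}\sup_{f\in\mathcal F}\Pr\big(D_\eta(S_n)>c\,r_n\big)\ge\tfrac12 .$$

*(ii) Let $G$ be a fixed metric with a simple largest eigenvalue. The same inequality holds with $r_n$ replaced by $(\log n/n)^{\frac12-\frac3{4\beta}}$.*

Theorems 2(ii) and 3(i) identify $r_n$ as the minimax rate in probability for a random metric. Part (ii) shows why the metric must vary. A density chosen with knowledge of $G$ can place all its roughness on the principal hyperplanes, and then only the one-dimensional exponent is possible.

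## 5 Discussion

For a smooth compactly supported density and almost every metric, principal curves of oriented points are estimated with an exponent that falls short of the parametric one by $O(1/p)$. Two features of the definition are responsible. It sees the density only through integrals over flats, and its dependence on the metric is never degenerate.

The results are asymptotic in $n$ for fixed $p$. The constants and the order of the kernel depend on $p$, so we do not claim that adding variables helps at a given sample size. We give no rate at tied or degenerate minimizers, such as the endpoints of arcs, and we do not claim that POPs exist for every density and metric. Optimality is proved only for curves. We have not studied the cost of computing the estimator.

## Appendix: Proofs

Constants $c,C$ may change from line to line.

Rigid motions act transitively on $\mathcal H$, so the vector fields of a fixed basis of infinitesimal motions span every tangent space. Let $|\nabla^jg|$ be the sum of $|Tg|$ over all products $T$ of $j$ of these fields. On compact sets, $\sum_{i\le j}|\nabla^ig|$ is comparable to the size of the ordinary derivatives up to order $j$. All our fields vanish for $|t|>2$ when $h\le1$.

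We begin with the analytic estimates. Write $B_h=E\hat m-m$ for the bias at bandwidth $h\le1$.

**Lemma 1** *(i) If $u$ is supported in the unit ball and $\gamma>j+d/2$, then $\|m[u]\|_{C^j}\le C\|u\|_\gamma$.*

*(ii) Uniformly in $f\in\mathcal F$, $\|B_h\|_{C^2}\le Ch^{\beta-2-d/2}$.*

*(iii) Uniformly in $f\in\mathcal F$, we have $\int U_f\,dH\le C$, where*
$$U_f=\sum_{h\in\{1,\frac12,\frac14,\dots\}}\ \sum_{j=0}^{d+1}h^{-2(s-j)}|\nabla^jB_h|^2 .$$

**Proof.** Let $Ru(H)=\int_Hu$ and $R_hu(H)=\int h^{-d}K(\operatorname{dist}(x,H)/h)u(x)\,dx$. The components of $m$ and $B_h$ are $Ru$ and $(R_h-R)u$, where $u$ is $f$ times a monomial.

Both transforms commute with rigid motions. For a product $T$ of $j$ infinitesimal motions we therefore have $TRu=Rv$ and $TR_hu=R_hv$, where $v=Tu$ is supported in the ball and $\|v\|_{\gamma-j}\le C\|u\|_\gamma$.

The Cauchy–Schwarz inequality in the bounded variable $\Pi x$ gives, for each $P$,
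$$\|Rv(P,\cdot)\|_{\gamma-j}\le C\|v\|_{\gamma-j}.$$
Sobolev embedding in $d$ variables proves (i) for smooth $u$. The general case follows by approximation in a slightly larger ball.

Let $\kappa(|\omega|)$ be the Fourier transform of $K(|z|)$ on $\mathbb R^d$, so that $|1-\kappa(r)|\le C\min(1,r^k)$. The Fourier transform in $t$ of $(R_h-R)v(P,t)$ is
$$(\kappa(h|\omega|)-1)\,\hat v(\omega),\qquad\omega\in\operatorname{range}P.$$
For $j\le2$, Fourier inversion and Cauchy–Schwarz give
$$|(R_h-R)v|\le C\|v\|_{\beta-j}\Big(\int_{\mathbb R^d}\frac{|1-\kappa(h|\omega|)|^2}{|\omega|^{2(\beta-j)}}\,d\omega\Big)^{1/2}\le Ch^{\beta-j-d/2}.$$
This proves (ii).

For (iii), use Plancherel's theorem in $t$ and average over $P$ in polar coordinates:
$$\int|(R_h-R)v|^2\,dH=c\int_{\mathbb R^p}|1-\kappa(h|\xi|)|^2\,|\hat v(\xi)|^2\,|\xi|^{d-p}\,d\xi .$$
Since $0<s-j<k$, summation over dyadic $h$ gives
$$\sum_hh^{-2(s-j)}|1-\kappa(h|\xi|)|^2\le C|\xi|^{2(s-j)}.$$
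Finally $2(s-j)+d-p=2(\beta-j)$, so the resulting integral is at most $C\|v\|_{\beta-j}^2\le C$. □

**Proof of Proposition 1.** Let $x=\mu(H)$. Differentiate the identity $\Sigma(Q,Qx)\,Q=0$ at $Q=P$ in the direction $V+V^\top$. Since $\Sigma V^\top=0$, we obtain $\dot\Sigma P=-\Sigma V$. By definition, $F_G(H)[V+V^\top]=\operatorname{tr}(G\dot\Sigma)$. Using $P\Sigma=0$ and $W^\top=PW^\top$,
$$\operatorname{tr}(P\dot\Sigma)=\operatorname{tr}(P\dot\Sigma P)=0,$$
$$\operatorname{tr}\big((W+W^\top)\dot\Sigma\big)=2\operatorname{tr}(W^\top\dot\Sigma P)=-2\operatorname{tr}(W^\top\Sigma V).$$
The last bilinear form is nondegenerate, because $\Sigma$ is positive definite on the range of $\Pi$. □

**Proof of Proposition 2.** By Proposition 1,
$$\mathcal Z=\{(H,G):H\in Z(m,G)\}$$
is a $C^{d+1}$ manifold whose dimension exceeds that of the space of metrics by $d$. The regular metrics are the regular values of the projection $\pi(H,G)=G$. Sard's theorem states that the critical values of a $C^r$ map form a null set when $r$ exceeds the excess of dimensions (Hirsch 1976, Chapter 3). This proves the first assertion.

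Given $H=(P,t)$, decompose $G=G'+W+W^\top$, where $G'$ commutes with $P$ and $W=\Pi GP$. By (2), the equation $F_G(H)=0$ has a unique solution $W=W(H,G')$. It is linear in $G'$, and its coefficients have bounded first derivatives on $\mathcal K$. Thus $(H,G')$ parametrizes $\mathcal Z$, and over $\mathcal K\times\mathcal B$ the volume element of $\mathcal Z$ is at most $C\,dH\,dG'$.

The map $\pi$ is 1-Lipschitz. The coarea formula (Federer 1969, 3.2.22) therefore gives, for Borel $U(H,G)\ge0$,
$$\int_{\mathcal B}\int_{Z(m,G)\cap\mathcal K}U\,d\mathrm{vol}_d\,dG\le C\int_{\mathcal Z\cap(\mathcal K\times\mathcal B)}U\,dH\,dG'. \tag{5}$$
Since $\|G'\|\le\|G\|$ is bounded, (3) follows. For fixed $\mathcal K$ and $\mathcal B$, the constant depends only on $\|m\|_{C^2}$ and on lower bounds over $\mathcal K$ for $m_0$ and for $\Sigma$ on the range of $\Pi$. These bounds persist for nearby fields. □

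**Proof of Theorem 1.** Let $G$ be regular, and let $H_0=(P_0,t_0)$ be strictly principal with mean $x_0$. By compactness of $\mathcal P$ and the implicit function theorem, for $x$ near $x_0$ the function $Q\mapsto\phi(Q,Qx)$ has a unique minimizer $P^*(x)$. This minimizer is nondegenerate, it is of class $C^{d+1}$ in $x$, and it is the only critical point near $P_0$.

Put $H^*(x)=(P^*(x),P^*(x)x)$. If $H\in Z(m,G)$ is near $H_0$, then $H=H^*(\mu(H))$, so $H$ is strictly principal. Conversely, a POP $x$ near $x_0$ is the mean of $H^*(x)$, which is stationary and near $H_0$. Hence $\mu$ embeds a neighborhood of $H_0$ in the $d$-manifold $Z(m,G)$ onto a neighborhood of $x_0$ in $\Gamma$, and the image lies in $\Gamma^\circ$.

For the last assertion, let $H=(P,t)$ have mean $x\in\Omega$. By positivity and compactness,
$$\operatorname{tr}\big(P\,\Sigma(Q,Qx)\big)\ge c\operatorname{tr}\big(P(I-Q)\big)=\tfrac c2\|P-Q\|^2, \tag{6}$$
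and the left side vanishes at $Q=P$. So if $H$ is principal for $G$, it is strictly principal for $G+\lambda P$ whenever $\lambda>0$.

Since $F_P(H)=0$, this change of metric is the translation $G'\mapsto G'+\lambda P$ in the coordinates of $\mathcal Z$. Each line in this direction contains at most one point at which $H$ is principal but not strictly principal. By Fubini's theorem, these points form a null set in $\mathcal Z$. By (5), their section in $Z(m,G)$ is $\mathrm{vol}_d$-null for almost every $G$. Its image under the locally Lipschitz map $\mu$ is null and contains $\Gamma\setminus\Gamma^\circ$. □

**Proof of Proposition 3.** *(i)* Use (2) to choose $W$ so that $H$ is stationary for $G_0=\Pi+W+W^\top$. For large $\lambda$, the matrix $G_0+\lambda P$ is positive definite. By (6) and Taylor's formula, $H$ is strictly principal for it.

The function $(Q,t')\mapsto\operatorname{tr}(P\Sigma(Q,t'))$ vanishes together with its differential on $\{Q=P\}$. The derivative of $F_P$ in the projection variable at $H$ is therefore the Hessian of the left side of (6), which is invertible. Hence the derivative of $F_{G_0+\lambda P}$ at $H$ is onto for large $\lambda$. Every nearby metric then has a stationary flat near $H$, and that flat is strictly principal by continuity.

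*(ii)* Every flat through $0$ has mean $0$. It suffices to show that $Q\mapsto\operatorname{tr}(G\Sigma(Q,0))$ has a unique nondegenerate minimizer. By Proposition 1 and Sard's theorem, all its critical points are nondegenerate for almost every $G$. Its minimum value is concave in $G$, hence differentiable almost everywhere. At a point of differentiability, every minimizer $Q$ has $\Sigma(Q,0)$ equal to the gradient. Since $Q$ is the projection on the kernel of this matrix, it is unique. □

The proof of Theorem 2 needs two more lemmas.

**Lemma 2** *If $h\le1$ and $nh^d\ge\log n$, then with probability at least $1-n^{-2}$,*
$$\|\hat m-E\hat m\|_{C^j}\le C\Big(\frac{\log n}{nh^{d+2j}}\Big)^{1/2},\qquad j=0,1,2 .$$
*The constant is uniform in $f\in\mathcal F$. No moment condition on $K$ is needed.*

**Proof.** The field $\hat m$ is an average of $n$ independent terms. A derivative of order $j$ of one term is bounded by $Ch^{-d-j}$, and it vanishes unless $\operatorname{dist}(X_i,H)\le h$. That event has probability at most $Ch^d$, because $m_0$ is bounded. The variance of the term is thus at most $Ch^{-d-2j}$.

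Apply Bernstein's inequality on a net of $\{|t|\le2\}$ with mesh $n^{-6}$, whose size is polynomial in $n$. The Lipschitz constants are at most $Ch^{-d-3}\le Cn^4$, so the bound extends from the net to all flats. □

The next lemma is deterministic. Its point is that the error of the POPs is controlled by the error of the field *on the stationary set alone*. For a fixed field $m$, put $\mathcal K_r=\{m_0\ge r\}$. This set is compact.

**Lemma 3** *Let $G$ be regular for $f\in\mathcal F$, let $m=m[f]$, and let $\eta>0$. There are $\varepsilon,C>0$ with the following property. For any two fields $m',m''$ within $\varepsilon$ of $m$ in $C^2$, put*
$$\Delta=\sup_{Z(m',G)\cap\mathcal K_{\eta/8}}\big(|m''-m'|+|\nabla(m''-m')|\big).$$
*Then every point of $\Gamma^\eta(m',G)$ is within $C\Delta$ of $\Gamma^{\eta/2}(m'',G)$, and every point of $\Gamma^{\eta/2}(m'',G)$ is within $C\Delta$ of $\Gamma^{\eta/4}(m',G)$.*

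**Proof.** Primes indicate the field in use, and we omit $G$. Constants are independent of small $\varepsilon$. On $\mathcal K_{\eta/16}$, the maps $F'$ and $F''$ are within $O(\varepsilon)$ of $F$ in $C^1$.

Let $\tilde F$ be either of them. If $H\in\mathcal K_{\eta/4}$ and $\tilde F(H)=O(\varepsilon)$, then $H$ is close to the compact set $Z(m)\cap\mathcal K_{\eta/4}$. Near that set the derivative of $F$ is uniformly onto. The inverse function theorem, applied on a slice complementary to its kernel, gives a zero $\tilde H\in\mathcal K_{\eta/8}$ of $\tilde F$ with
$$\operatorname{dist}(H,\tilde H)\le C|\tilde F(H)|. \tag{7}$$

Suppose first that $H'$ defines a point of $\Gamma^\eta(m')$. Then $F'(H')=0$, so $|F''(H')|\le C\Delta$. By (7), there is $H''\in Z(m'')$ within $C\Delta$ of $H'$.

Suppose next that $H''$ defines a point of $\Gamma^{\eta/2}(m'')$. Then $F'(H'')=O(\varepsilon)$, and (7) gives $H'\in Z(m')\cap\mathcal K_{\eta/8}$ at a distance $\delta$ satisfying
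$$\delta\le C|(F'-F'')(H'')|\le C|(F'-F'')(H')|+C\varepsilon\delta\le C\Delta+C\varepsilon\delta .$$
For small $\varepsilon$ this gives $\delta\le C\Delta$.

In both cases, $|\mu'(H')-\mu''(H'')|\le C\Delta=O(\varepsilon)$.

It remains to transfer the margins. The lower bound on the zeroth moment changes by $O(\varepsilon)$. The functions $\Phi'_{H'}$ and $\Phi''_{H''}$ differ in $C^2(\mathcal P)$ by a quantity that tends to zero uniformly as $\varepsilon\to0$. They have critical points $P'$ and $P''$ at distance $O(\varepsilon)$.

Compose the second function with a rotation, $O(\varepsilon)$-close to the identity, that takes $P'$ to $P''$. The difference $\Psi$ of the two functions is then critical at $P'$ and still small in $C^2$. Hence
$$|\Psi(Q)-\Psi(P')|\le\tfrac\eta4\|Q-P'\|^2\quad\text{for all }Q\in\mathcal P,$$
once $\varepsilon$ is small. The margin therefore falls by at most $\eta/4$ in either direction. □

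**Proof of Theorem 2.** Fix $f\in\mathcal F$ with field $m$, a metric $G$ regular for $f$, and $\eta>0$. Let the sample come from a density $f'\in\mathcal F$ whose field $m'$ is close to $m$ in $C^{d+2}$. The choice $f'=f$ is allowed.

By Lemmas 1(ii) and 2, with probability at least $1-n^{-2}$,
$$\|\hat m-m'\|_{C^2}=o(1),\qquad\|\hat m-E\hat m\|_{C^1}\le Ch^{s-1-d/2}\le Cr_n .$$
For large $n$, Lemma 3 applies with $m''=\hat m$. It remains to bound the bias $B_h$ of $f'$ on $Z(m',G)\cap\mathcal K_{\eta/8}$.

The maps $F'$ and $F$ are close in $C^{d+1}$. By the implicit function theorem, each point $H$ of this set is the center of a piece of $Z(m',G)\cap\mathcal K_{\eta/16}$ that is a graph over a $d$-dimensional ball. The radius of the ball and the $C^{d+1}$ norm of the graph are controlled uniformly in $H$ and $m'$.

On a ball of radius $h$ in $\mathbb R^d$, the rescaled Sobolev inequality reads
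$$|g(0)|^2\le C\sum_{i=0}^dh^{2i-d}\int_{|z|<h}|\partial^ig|^2\,dz .$$
Apply it in the graph coordinates to $B_h$ and to its first derivatives. The term of index $i$ involves $\nabla^jB_h$ only for $j\le i+1$, and for these indices $h^{2i-d}h^{2(s-j)}\le h^{2s-2-d}$. Consequently,
$$|B_h(H)|^2+|\nabla B_h(H)|^2\le Ch^{2s-2-d}J(f',G),$$
where
$$J(f',G)=\int_{Z(m',G)\cap\mathcal K_{\eta/16}}U_{f'}\,d\mathrm{vol}_d .$$
We have shown that for $m'$ close enough to $m$ and $n$ large, with probability at least $1-n^{-2}$,
$$D_\eta(\hat\Gamma_n)\le C(f,G,\eta)\big(1+J(f',G)^{1/2}\big)\,r_n. \tag{8}$$
Moreover, Proposition 2 and Lemma 1(iii) give, for bounded $\mathcal B$ and uniformly for $m'$ near $m$,
$$\int_{\mathcal B}J(f',G)\,dG\le C. \tag{9}$$

*(i)* Take $f'=f$. By (9), almost every $G$ is regular and has $J(f,G)<\infty$ for $\eta=1,\frac12,\frac13,\dots$, and hence for every $\eta>0$. Now apply (8) and the Borel–Cantelli lemma.

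*(ii)* If the assertion fails, there are $M_l\to\infty$, $n_l\to\infty$ and $f_l\in\mathcal F$ for which $\Pr(D_\eta>M_lr_{n_l})$ stays away from zero. By Rellich's theorem, a subsequence of $f_l$ converges to some $f\in\mathcal F$ in a Sobolev norm of order strictly between $2+3d/2$ and $\beta$. By Lemma 1(i), $m[f_l]\to m[f]$ in $C^{d+2}$.

For each $G$ regular for $f$, (8) implies that for all large $l$,
$$\Pr(D_\eta>M_lr_{n_l}\mid G)-\mathbf 1\{J(f_l,G)>M_l\}\le n_l^{-2}.$$
By (9), Markov's inequality and absolute continuity, $\nu\{J(f_l,G)>M_l\}\to0$. The reverse Fatou lemma now gives $\Pr(D_\eta>M_lr_{n_l})\to0$, a contradiction. □

**Proof of Theorem 3.** We prove (i) in four steps and then adapt the construction to (ii). Choose a compact set $\mathcal B$ of metrics with simple largest eigenvalue such that $\nu(\mathcal B)\ge0.9$. All estimates below are uniform on $\mathcal B$. Let $e=e(G)$ be a leading unit eigenvector, and mark the quantities of Example 1 with a superscript $0$.

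*Step 1: nearby curves.* Let $m'$ be a field that tends to $m^0$ in $C^2$. By Example 1 and the implicit function theorem, for $t\in[\frac14,\frac34]$ the equation $F'(b,t)=0$ has a unique solution $b'(t)$ near $e$. With $x'(t)=\mu'(b'(t),t)$, we have
$$|b'(t)-e|\le C\|m'-m^0\|_{C^1},\qquad \frac{d}{dt}x'(t)=e+o(1). \tag{10}$$
The transfer of margins in Lemma 3 shows that $x'(t)\in\Gamma^\eta(m',G)$ for all $\eta$ below a fixed positive number.

At points near the segment $\{te:\frac13\le t\le\frac23\}$, all minimizing directions are near $\pm e$. So every POP of $m'$ in a fixed neighborhood of that segment has the form $x'(t)$.

*Step 2: a random density.* Put $h=(\log n/n)^{1/(2s)}$ and $a=c_0h^{s-1/2}$. Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\psi'(0)=1$. Let $\chi\ge0$ be smooth, equal to one near zero, and supported in $[0,\rho]$. We take $\rho\le\frac14$ so small that
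$$y^\top Gy\le\tfrac12\phi^0(b,t)\quad\text{whenever }|y|\le\rho,\ |t|\le\tfrac23,\ G\in\mathcal B. \tag{11}$$
For each unit vector $\theta$, choose a unit vector $w\perp\theta$ and define
$$u_{\theta,\tau}(x)=a\,\psi\Big(\frac{\theta^\top x-\tau}{h}\Big)\,(w^\top x)\,\chi\big(|x-\theta\theta^\top x|\big),\qquad\tau\in[\tfrac13,\tfrac23].$$
This function has integral zero. For large $n$ it is supported in $\{|x|\le0.9\}$, where $f_0$ is bounded below. It satisfies
$$\|u_{\theta,\tau}\|_\gamma\le Cc_0h^{s-\gamma},\qquad\|m[u_{\theta,\tau}]\|_{C^j}\le Cah^{-j}. \tag{12}$$

Let $\theta_1,\dots,\theta_N$ be an $\epsilon h$-net of the sphere, with $N\le C_\epsilon h^{1-p}$. We choose $\epsilon\le\frac12$ in Step 3, independently of $c_0$, and we choose $c_0$ afterwards. Let $\mathcal T$ be a maximal grid in $[\frac13,\frac23]$ with spacing $4h$. With independent uniform signs $\xi_i$ and independent uniform $\tau_i\in\mathcal T$, set
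$$f=f_0+\sum_{i=1}^N\xi_iu_{\theta_i,\tau_i}.$$
The law of $f$ does not depend on $G$.

Fix $G\in\mathcal B$ and an index $j$ with $|\theta_j-e|\le\epsilon h$. Let $g=\sum_{i\ne j}\xi_iu_{\theta_i,\tau_i}$. Since the signs are independent,
$$E\|g\|_\gamma^2\le CNc_0^2h^{2(s-\gamma)}\le C_\epsilon c_0^2h^{2(\beta-\gamma)}.$$
Also $\sum_iu_{\theta_i,\tau_i}(x)^2\le C_\epsilon h^{2\beta-1}$ for every $x$. Hoeffding's inequality, on a net of size polynomial in $1/h$, shows that $\sup|g|\le h$ with probability tending to one.

For small $c_0$ and large $n$, we therefore have with probability at least $0.9$
$$\sup|g|\le h\quad\text{and}\quad\|g\|_\gamma\le\tfrac12h^{\beta-\gamma}\ \text{ for }\gamma=2,3,\beta .$$
Condition on such a $g$ and on $\xi_j$, and write $\theta=\theta_j$. All the functions
$$f_\tau=f_0+g+\xi_ju_{\theta,\tau},\qquad\tau\in\mathcal T,$$
are then densities in $\mathcal F$. By Lemma 1(i), their fields differ from $m^0$ by $O(h^{\beta-2})=o(h)$ in $C^1$ and by $o(1)$ in $C^2$.

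*Step 3: separation.* Let $m'$ and $m''$ be the fields of $f_\tau$ and $f_\sigma$, with $\tau\ne\sigma$. Write $b'=b'(\tau)$ and $b''=b''(\tau)$. By (10), $|b'-\theta|\le(\epsilon+o(1))h$. Hyperplanes near $(b',\tau)$ thus miss the support of $u_{\theta,\sigma}$, and on them $m'-m''=\xi_jm[u_{\theta,\tau}]$.

By (4), $F$ is affine in the first derivatives of the field, with coefficients that are smooth in the hyperplane and in the value of the field. To evaluate $(F'-F'')(b',\tau)$, we use the coefficients of $m^0$ and evaluate everything at $(\theta,\tau)$. By (12), the error is at most $(C\epsilon+o(1))a/h$.

For $m^0$ we have $\Pi\mu^0=0$, and the linearization of $\phi$ in the field is
$$\delta\phi=\frac{\operatorname{tr}(G\,\Pi\,\delta m_2\,\Pi)-\phi^0\,\delta m_0}{m_0^0}.$$
The derivative of $Ru(b,t)$ in $b$ in the direction $w$ is $-\partial_tR[(w^\top x)u]$. Up to sign, the $w$-component of the main term is therefore
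$$\frac{a}{h\,m_0^0(\theta,\tau)}\int_{\theta^\perp}(w^\top y)^2\,\chi(|y|)\,\big(\phi^0(\theta,\tau)-y^\top Gy\big)\,dy .$$
By (11), this is at least $ca/h$.

Fix $\epsilon$ small enough to absorb the error. Since $F'(b',\tau)=0$, we get $|F''(b',\tau)|\ge ca/h$. Since $F''$ is uniformly Lipschitz and vanishes at $(b'',\tau)$, it follows that $|b'-b''|\ge ca/h$.

Next, $\mu''$ is close to $\mu^0(b,t)=tb$ in $C^1$, and $\mu'-\mu''=O(a)=o(|b'-b''|)$. Together with (10), this gives, for $t\in[\frac14,\frac34]$,
$$x'(\tau)-x''(t)=\tau(b'-b'')+(\tau-t)e+o\big(|b'-b''|+|\tau-t|\big).$$
Both $b'$ and $b''$ are unit vectors tending to $e$, so their difference is asymptotically orthogonal to $e$. By Step 1,
$$x'(\tau)\in\Gamma^\eta(m',G),\qquad\operatorname{dist}\big(x'(\tau),\Gamma(m'',G)\big)\ge ca/h=cc_0r_n .$$
Hence a set $S$ can satisfy $D_\eta(S)\le cc_0r_n/3$ under at most one of the densities $f_\tau$.

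*Step 4: testing.* The Kullback–Leibler divergence between the $n$-fold products of any two $f_\tau$ is at most
$$Cn\max_\tau\|u_{\theta,\tau}\|_0^2\le Cc_0^2\log n .$$
Also $\log|\mathcal T|\ge c\log n$. By Fano's inequality (Tsybakov 2009, Chapter 2), any rule identifies a uniformly chosen $\tau$ with probability at most
$$\frac{Cc_0^2\log n+\log2}{\log|\mathcal T|}.$$
This is below $0.1$ for small $c_0$ and large $n$.

Thus, for every $G\in\mathcal B$ and every estimator, the event that $f\in\mathcal F$ and $D_\eta(S_n)>cc_0r_n/3$ has probability at least $0.9^2$. After integration over $G$, its probability is at least $0.9^3>\frac12$. Since $f$ and $G$ are independent, Fubini's theorem gives one fixed $f\in\mathcal F$ for which the error probability exceeds $\frac12$. This proves (i).

For (ii), take $\mathcal B=\{G\}$, use the single direction $\theta=e$ so that $g=0$, and replace $s$ by $\beta$ in the definitions of $h$ and $a$. By (12), the densities $f_\tau$ still belong to $\mathcal F$ and satisfy the bounds at the end of Step 2. Steps 3 and 4 apply unchanged, now with $a/h=c_0(\log n/n)^{\frac12-\frac3{4\beta}}$. □
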